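# Weighted disjoint paths inequalities for the capacitated arc routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Capacitated Arc Routing Problem (CARP), vehicles of limited capacity must service the demands on the edges of an undirected graph at least cost. Belenguer and Benavent strengthened its relaxation in aggregated variables with three classes of disjoint paths inequalities, which they identified heuristically.

We introduce a strictly stronger class that contains all three. For every fixed ε > 0, a randomized polynomial-time cutting plane algorithm returns, with high probability, a valid lower bound on the total cost that is at least 1−ε times the bound given by the entire new class and all capacity and odd cut constraints. On a family of unit-demand instances, one new inequality yields the optimum. This optimum exceeds, by a factor approaching 4/3, the set partitioning bound reinforced with all the earlier disjoint paths inequalities, strengthened capacity constraints, and rank-1 cuts on any fixed number of rows. We also prove that linear inequalities in the aggregated variables cannot formulate the CARP in general, even together with integrality and parity conditions.

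**Scope and Purpose**

Lower bounds certify the quality of routes for street services such as waste collection and gritting. A convenient model for computing them records only how often each street is crossed without being serviced. This paper strengthens that model, gives an algorithm with a guarantee for the resulting bound, and answers negatively the question of whether the model can be made exact. The results are theoretical, and no computational experiments are reported.

*Keywords:* Arc routing; Valid inequalities; Separation; Lower bounds

## 1. Introduction

The Capacitated Arc Routing Problem (CARP), due to Golden and Wong [1], asks for closed walks through a depot that together service every edge of positive demand. No walk may service more than the vehicle capacity, and the total cost is to be minimized. The problem is NP-hard.

Belenguer and Benavent [2] computed lower bounds with one aggregated variable per edge. They used the capacity and odd cut constraints of [3] and three classes of disjoint paths inequalities, DP1–DP3. Their main theorem establishes DP3, the most general of these. Capacity constraints were later separated exactly by integer programming [4,5]. The strongest current methods use column generation, reinforced by cuts [6–9]. To our knowledge, neither a generalization of DP3 nor a separation method with a guarantee for it has been published.

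It was also left open in [2] whether the aggregated variables admit a complete formulation. The closest result we know is due to Walter [10], who showed that the graphical traveling salesperson problem has no formulation whose only integer variables are the edge multiplicities. For that problem, however, cut constraints suffice once even degrees are imposed.

The purpose of this paper is to improve the DP3 theorem in both strength and tractability. We allow arbitrary edge weights, and cuts that need be neither nested nor disjoint. The flow computation that certifies a DP3 inequality already supplies weights that are at least as good. We then show that a valid bound of at least 1−ε times the bound of the whole class can be computed in randomized polynomial time, for fixed ε. This guarantee concerns the total cost, service included. On suitable instances the new bound exceeds a reinforced column generation bound by a factor approaching 4/3 in total cost, and by an unbounded factor in deadheading cost. We do not claim that it dominates column generation on every instance.

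Section 2 fixes the notation and recalls the known inequalities. Section 3 presents the new class, and Section 4 the cutting plane algorithm. Section 5 compares the bounds. Section 6 answers the question on complete formulations.

## 2. Aggregated variables and known inequalities

Let $G=(V,E)$ be a connected undirected graph, possibly with loops and parallel edges, whose depot is node 1. Each edge has an integer cost $c_e\ge0$ and an integer demand $0\le d_e\le C$, where $C$ is the vehicle capacity. The set $R$ of *required* edges, those of positive demand, is nonempty. The number of vehicles is free. A traversal without service is a *deadheading*, and the *load* of a route is the demand it services.

For a feasible solution, $z_e$ counts the deadheadings of $e$. Let $F$ be the set of these vectors $z$. We write $\chi^A$ for the incidence vector of $A\subseteq E$, and $z(A)=\sum_{e\in A}z_e$. The vector $x=z+\chi^R$ counts all traversals, and the graph $H(z)$ with $x_e$ copies of each edge $e$ has even degrees. The *total cost* is $c\cdot x$, with minimum OPT. The *deadheading cost* is $c\cdot z$.

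By a *node set* we mean a nonempty subset $S$ of $V\setminus\{1\}$. Its cut is $\delta(S)$, and $\delta_R(S)=\delta(S)\cap R$. The cut is *even* if $|\delta_R(S)|$ is even. Let $D(S)$ be the demand of the edges with at least one end in $S$, and put

$$k(S)=\lceil D(S)/C\rceil,\qquad \alpha(S)=\max\{2k(S)-|\delta_R(S)|,\ |\delta_R(S)|\bmod 2\}.$$

The capacity and odd cut constraints are

$$z(\delta(S))\ge\alpha(S)\quad\text{for every node set }S.\tag{1}$$

For $z\in F$, the slack of (1) is a nonnegative even integer. These constraints imply the fractional capacity constraints

$$x(\delta(S))\ge 2D(S)/C,\tag{2}$$

which can be separated by a maximum flow computation [2, Section 4.1].

To recall DP3, take node sets $S_0\subset\dots\subset S_t$ with pairwise disjoint cuts and $2k(S_0)\ge|\delta_R(S_0)|$. Let $E'$ be a set of edges that have no end in $S_0$ and lie in none of these cuts. A flow network $\mathcal N$ is built on $G-S_0$ as follows. Edges can be used in both directions, and *free* means of cost zero.

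- An edge $e$ of $E'\cup\delta(S_1)\cup\dots\cup\delta(S_t)$ has cost $d_e$. Its capacity is 1 if it is required and 0 otherwise. The other edges, and the arcs at artificial nodes, are free and uncapacitated.
- The depot supplies $2k(S_0)$ units. One unit is absorbed at the outer end of each edge of $\delta_R(S_0)$. An artificial sink, joined to all outer ends of $\delta(S_0)$, absorbs $\alpha(S_0)$ units.
- For $i\ge1$, each edge of $\delta(S_i)$ has a free copy of capacity $\alpha(S_i)$. An artificial source joined to the outer ends of $\delta(S_i)$ supplies $(|\delta(S_i)|-1)\alpha(S_i)$ units. An artificial sink joined to the inner ends absorbs as many.

Let $\varphi$ be the minimum cost of a flow, with $\varphi=\infty$ if there is none, and let $\Delta=\varphi+D(S_0)-k(S_0)C$.

**Theorem 2.1** (Belenguer and Benavent [2, Theorems 3.1 and 3.3])**.** *If $\Delta>0$, then every $z\in F$ satisfies*

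$$\sum_{i=0}^t\bigl(z(\delta(S_i))-\alpha(S_i)\bigr)+2z(E')\ge2.\tag{3}$$

DP1 and DP2 are special cases. It is also shown in [2] that the coefficient of $e\in E'$ may be lowered to 1 if $e$ lies in an even cut contained in $E'\cup\bigcup_{i:\alpha(S_i)=0}\delta(S_i)$. We call all these inequalities, lowered or not, *DP inequalities*.

## 3. A new class of valid constraints

Inequality (3) records that some additional deadheading is needed, but not how much.

**Example 1.** Let $1\le b<m$ and $C\ge8m$ be integers. The instance $I(m,b,C)$ has nodes $v_0,\dots,v_m,u$, with depot $v_0$. *Stage* $j$ consists of four parallel edges $v_{j-1}v_j$ of cost 1. Two parallel edges of cost $m-b$ join $v_m$ to $u$, and there are $C-2-2b$ loops of cost zero at $u$. Every demand is 1. Let $P$ be the set of stage edges.

If $z(\delta(\{u\}))=0$, one vehicle services the whole demand $C-2b$ incident with $u$. It makes at least $2m$ traversals in $P$, of which at most $2b$ are services. Otherwise $z(\delta(\{u\}))\ge2$. Hence

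$$z(\delta(\{u\}))+\frac{z(P)}{m-b}\ge2\tag{4}$$

is valid. With $S_0=\{u\}$, $t=0$ and $E'=P$, Theorem 2.1 gives $z(P)$ the coefficient 2, or 1 after lowering. □

### 3.1. Weighted disjoint paths inequalities (WDP)

A *guard* is a pair $(A,a)$ of one of two kinds:

- a *single guard* $(\delta(U),\alpha(U))$, defined by one node set $U$;
- a *union guard* $(\bigcup_{U\in\mathcal U}\delta(U),0)$, defined by a nonempty family $\mathcal U$ of node sets with even cuts.

For $z\in F$, the number $z(A)-a$ is either 0 or at least 2. For a union guard this holds because each $z(\delta(U))$ is even.

A *configuration* consists of a node set $S$ with $D(S)>0$ and guards $(A_1,a_1),\dots,(A_p,a_p)$, where $S$ is one of the sets defining the first guard. The guards may cross and overlap.

An *access system* for the configuration consists of $2r$ walks from the depot to $S$, for some integer $r\ge1$. Each traversal is marked as a service or a deadheading, and $w_e$ denotes the number of deadheadings of $e$. We require:

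- (A1) only required edges are serviced, each at most once in total;
- (A2) $w(A_i)\le a_i$ for $i=1,\dots,p$;
- (A3) the *load* of the system, meaning the demand of the serviced edges with no end in $S$, is at most $rC-D(S)$.

Removing a closed subwalk, or stopping a walk at its first node in $S$, preserves these conditions and does not increase $w$.

A vector $y\in\mathbb R_+^E$ is *admissible* if $y\cdot w\ge1$ for every access system. Admissibility is preserved by increasing $y$. Since $w$ is integral, it is also preserved by truncating the entries of $y$ at 1.

**Theorem 3.1.** *For every configuration and every admissible $y$, the WDP inequality*

$$\sum_{i=1}^p\bigl(z(A_i)-a_i\bigr)+2\,y\cdot z\ge2\tag{5}$$

*is valid for the CARP.*

**Proof.** Let $z\in F$. We may assume that $z(A_i)=a_i$ for all $i$, since otherwise the sum alone is at least 2. Let $r\ge1$ be the number of routes that visit $S$. From each, take the part up to its first visit to $S$ and the reverse of the part after its last visit. These $2r$ walks satisfy (A1) and $w\le z$, hence (A2). The $r$ routes service all of $D(S)$, which gives (A3). Thus $y\cdot z\ge y\cdot w\ge1$. □

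### 3.2. Improvement of the DP inequalities

Admissible weights can be read from the flow problem of Theorem 2.1. If $\varphi<\infty$, let $\pi$ be optimal dual multipliers of the flow conservation equations, and define

$$y_e=\min\{1,\ |\pi_u-\pi_v|/\Delta\}\ \text{ for } e=uv\in E',\qquad y_e=0\ \text{ otherwise}.$$

If $\varphi=\infty$, put $y=\chi^{E'}$.

**Theorem 3.2.** *Under the hypotheses of Theorem 2.1, this $y$ is admissible for $S_0$ and the guards $(\delta(S_i),\alpha(S_i))$, $0\le i\le t$. Thus $2z(E')$ may be replaced by $2y\cdot z$ in (3). Moreover, every DP inequality is a WDP inequality.*

**Proof.** Take an access system whose walks stop at their first node in $S_0$. By (A3), $r\ge k(S_0)$. By (A1) and (A2),
$$2r\le|\delta_R(S_0)|+\alpha(S_0)=2k(S_0).$$
So $r=k(S_0)$, each edge of $\delta_R(S_0)$ is serviced as the last step of a walk, and the other $\alpha(S_0)$ last steps are deadheadings.

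Enlarge $\mathcal N$ by a free copy, of capacity $w_e$, of each $e\in E'$. Delete the last steps and send one unit along each walk. Use the free copies for deadheadings in $E'$ and in $\delta(S_i)$, $i\ge1$. The copies in $\delta(S_i)$ carry at most $\alpha(S_i)$ units in all, so their remaining capacity accommodates the $(|\delta(S_i)|-1)\alpha(S_i)$ artificial units. We obtain a feasible flow of cost at most $k(S_0)C-D(S_0)$ in the enlarged network.

If $\varphi=\infty$, this forces $w(E')\ge1$. Otherwise, the Lagrangian bound given by $\pi$ equals $\varphi$ in $\mathcal N$, and the new copy of $e=uv$ lowers it by $|\pi_u-\pi_v|w_e$. Hence
$$\sum_{e=uv\in E'}|\pi_u-\pi_v|\,w_e\ge\Delta.$$
Dividing by $\Delta$ and truncating proves admissibility. Since $y\le\chi^{E'}$, inequality (3) is itself of the form (5).

For a lowered inequality, let $A$ be the union of the even cuts used for lowering and of the cuts $\delta(S_i)$ with $\alpha(S_i)=0$, which are even too. Replace the guards of the latter cuts by $(A,0)$. An access system for the new configuration is one for the old configuration with $w(A)=0$. Therefore $\chi^{E'\setminus A}$ is admissible, and (5) is the inequality with all coefficients in $E'\cap A$ lowered. Lowering fewer coefficients amounts to increasing $y$. □

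In Example 1 we have $\varphi=2m$, $\Delta=2(m-b)$ and $\pi_{v_j}=j$, so Theorem 3.2 yields (4).

## 4. A cutting plane algorithm for the WDP bound

Let LB be the infimum of the total cost $c\cdot x$ over all real $z\ge0$ that satisfy (1) and every WDP inequality. By Theorem 3.2, LB is at least the bound that exact separation of all the inequalities of [2] would give.

**Theorem 4.1.** *For every fixed $\varepsilon>0$ there is a randomized algorithm, running in time polynomial in the binary size of the instance, that with probability at least $1-2^{-|E|}$ returns a number $L$ such that*
$$(1-\varepsilon)\,\mathrm{LB}\le L\le\mathrm{OPT}.$$

We use three known results.

- (T1) In a graph with nonnegative weights and positive minimum cut, the cuts within a fixed factor of the minimum are polynomially many and can be listed in polynomial time [11,12].
- (T2) For polynomially bounded nonnegative integer weights, a perfect matching of prescribed weight can be found, if one exists, in randomized polynomial time [13,14].
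- (T3) Let $K$ be a closed convex set in a given ball. Suppose that an oracle either accepts a query point or returns a hyperplane separating it from $K$. Given a rational $v>0$, the central-cut ellipsoid method either reaches an accepted point or shows that $K$ has volume less than $v$, in oracle-polynomial time [15, Theorem 3.2.1]. It stops at the first acceptance, so an accepted point need not belong to $K$.

Checking strong inequalities only on near-minimum cuts, and treating the other cuts by scaling, is an idea from capacitated network design [16,17]. Combining exact-weight algorithms with the guessing of large elements is standard in budgeted optimization [18].

Put $\theta=1/\lceil2/\varepsilon\rceil$ and $\Lambda=4/\theta$. For a current point $\bar z\ge0$, write
$$\bar x=\bar z+\chi^R,\qquad \hat z=\bar z+\theta\bar x.$$
The total cost of $\hat z$ is $(1+\theta)\,c\cdot\bar x$. Our procedures either cut off $\bar z$ or show that $\hat z$ satisfies every inequality.

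### 4.1. Removal of nodes without demand

**Lemma 4.2.** *It suffices to prove Theorem 4.1 when every node other than the depot is an end of a required edge.*

**Proof.** Let $V^*$ consist of the depot and the ends of required edges. Form $G^*$ on $V^*$ from the required edges and one non-required edge $e$ for each pair of distinct nodes. The cost of $e$ is that of a shortest simple path $P_e$ between these nodes in $G$. For required $e$, put $P_e=\{e\}$. Maximal deadheading stretches run between nodes of $V^*$, so both instances have the same OPT.

Let $z^*\ge0$ satisfy (1) and (5) in $G^*$, and put $z=\sum_e z^*_e\chi^{P_e}$. The total cost is unchanged. We show that $z$ satisfies (1) and (5) in $G$, so that passing to $G^*$ does not decrease LB.

For a node set $U$, the set $U^*=U\cap V^*$ has the same $D$, $\delta_R$ and $\alpha$, with $\alpha(\emptyset)=0$. An edge $e$ lies in $\delta(U^*)$ exactly when $|P_e\cap\delta(U)|$ is odd. This gives (1).

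Now take an inequality (5) of $G$. Replace $S$ by $S^*$ and each defining set $U$ by $U^*$, obtaining pairs $(A_i^*,a_i)$. Empty defining sets may be dropped, as may pairs with $A_i^*=\emptyset$, which have $a_i=0$. Define, for all $i$,
$$g_{ie}=|P_e\cap A_i|-\chi^{A_i^*}_e\ge0,\qquad y_e^*=y(P_e)+\tfrac12\sum_i g_{ie}.$$
The left side of (5) for the new data at $z^*$ equals the original left side at $z$. It remains to show that $y^*$ is admissible.

Suppose that an access system in $G^*$ has $y^*\cdot w^*<1$, and let $e$ be an edge it deadheads. For a single guard, $g_{ie}$ is even. For a union guard, (A2) gives $e\notin A_i^*$. Then $P_e$ meets every defining cut an even number of times, so $g_{ie}\ne1$. As $y_e^*<1$, all $g_{ie}$ vanish. Replacing each deadheaded $e$ by $P_e$ therefore gives an access system in $G$ with $y\cdot w=y^*\cdot w^*<1$, a contradiction. □

We assume this property for the rest of Section 4. Then (1) implies $x(\delta(U))\ge2$ for every node set $U$.

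### 4.2. Identification of the configurations

**Lemma 4.3.** *In polynomial time one can either find a constraint (1) violated by $\bar z$, or produce a list of configurations such that:*

*(i) $\hat z$ satisfies (1) and every WDP inequality whose configuration is not listed;*

*(ii) every listed configuration has $\bar z(A_i)\ge a_i$ for all $i$, and $\sum_i\bar x(A_i)<\Lambda$.*

**Proof.** Check (2), and check $\bar x(\delta(U))\ge2$ by a minimum cut computation. A violation of either gives a violation of (1). Call a cut *small* if its $\bar x$-value is less than $\Lambda$. List the small cuts by (T1) and check (1) on each. Suppose that no violation is found.

By (2) and $\bar z\ge0$, every cut has $\bar z(\delta(U))\ge\alpha(U)-2$. For a cut that is not small, it follows that
$$\hat z(\delta(U))\ge\alpha(U)-2+\theta\Lambda=\alpha(U)+2.$$
Thus $\hat z$ satisfies (1), and all terms of (5) are nonnegative at $\hat z$. Also, (5) holds at $\hat z$ whenever some single guard is not small.

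In any other configuration, $\bar z(A_i)\ge a_i$ for all $i$, and so
$$\sum_i(\hat z(A_i)-a_i)\ge\theta\sum_i\bar x(A_i).$$
Hence it suffices to list the configurations with $\sum_i\bar x(A_i)<\Lambda$. All their defining cuts are small.

To count these configurations, note that each component of $G-A_i$ has a cut of value at least 2 contained in $A_i$. So there are at most $\bar x(A_i)$ components. Delete the defining cuts of $A_i$ one at a time, beginning with $\delta(S)$ if $i=1$, and skip any cut that contributes no new edge. Each remaining cut splits a component. Thus at most $\bar x(A_i)$ cuts suffice to define $A_i$, and fewer than $\Lambda$ small cuts define the whole configuration. There are polynomially many choices. □

### 4.3. Identification of the weights

We first give an approximate test of admissibility.

**Lemma 4.4.** *Given a listed configuration and a rational $y\ge0$, a randomized polynomial-time algorithm either returns an access system with $y\cdot w<1$, or asserts that every access system satisfies*
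$$y\cdot w\ge\beta(y):=1-\frac{1+y(R)}{\Lambda}.$$
*The probability of a false assertion can be made exponentially small.*

**Proof.** Let $J=\bigcup_iA_i$. By Lemma 4.3(ii), $\sum_i(a_i+|A_i\cap R|)<\Lambda$ and $p<\Lambda$. Every walk of an access system crosses $\delta(S)\subseteq A_1$, so $2r<\Lambda$. Put $d'_e=d_e$ if $e$ has no end in $S$, and $d'_e=0$ otherwise.

Suppose that some system has $y\cdot w<\beta(y)$. We may take its walks to be simple paths stopping at their first node in $S$, so that $w(E)\le\Lambda|V|$. By trying all possibilities, guess:

- the number $r$;
- the set $Q_0$ of its serviced edges in $J$;
- the set $Q_1$ of its $\Lambda$ serviced edges outside $J$ of largest demand, or all of them if there are fewer than $\Lambda$.

Put $B=rC-D(S)-d'(Q_0\cup Q_1)$. The correct guess has $B\ge0$ and $d'_e>0$ on $Q_1$. Discard guesses that fail these tests.

If $|Q_1|<\Lambda$, let $Q_2=\emptyset$. Otherwise let $\gamma=\min_{e\in Q_1}d'_e$, and let $Q_2$ consist of the required edges outside $J\cup Q_1$ with $d'_e\le\gamma$. With $M=\Lambda^2|V|$, define
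$$\tilde y_e=\lceil My_e\rceil,\qquad \tilde d_e=\lfloor|E|\,d'_e/\gamma\rfloor\quad(e\in Q_2).$$

We seek $2r$ walks from the depot to $S$ that satisfy (A1) and (A2), service only edges of $Q_0\cup Q_1\cup Q_2$, and obey

$$\tilde y\cdot w<M\Bigl(1-\frac{y(R)}{\Lambda}\Bigr),\qquad \sum_{e\in Q_2\text{ serviced}}\tilde d_e\le\frac{|E|B}{\gamma}.\tag{6}$$

The second condition is omitted if $Q_2=\emptyset$. The assumed system qualifies, because $\tilde y\cdot w/M\le y\cdot w+1/\Lambda$.

*Repairing a solution.* Any qualifying walks have $y\cdot w<1-y(R)/\Lambda$. If $Q_2=\emptyset$, they satisfy (A3). Otherwise the $d'$-demand they service in $Q_2$ is at most $B+\gamma$, so (A3) holds as soon as one edge of $Q_1$ is not serviced. If all of $Q_1$ is serviced, change the service of its edge of least $y$-value into a deadheading. This preserves (A2), since $Q_1\cap J=\emptyset$, and adds at most $y(R)/\Lambda$ to $y\cdot w$. In every case we get an access system with $y\cdot w<1$.

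*Finding a solution.* Ignore loops. Form a digraph with two opposite service arcs for each edge of $Q_0\cup Q_1\cup Q_2$, and $2r$ deadheading arcs in each direction for each edge with $y_e<1$. Give each arc the vector of its contributions to (A2) and (6). This vector has at most $p+2$ nonnegative, polynomially bounded integer entries.

It suffices to find $2r$ arc-disjoint walks from the depot to $S$ whose vector sum meets the bounds. Indeed, if both service arcs of an edge are used, we cancel them and decompose the flow again, which increases no entry.

Build a bipartite graph with a left and a right copy of each arc, and $2r$ extra nodes on each side. Join:

- the two copies of each arc, with vector zero;
- the left copy of $f$ to the right copy of $f'$, with the vector of $f'$, if $f'$ starts where $f$ ends;
- each extra left node to the right copy of each arc leaving the depot, with the vector of that arc;
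- the left copy of each arc ending in $S$ to each extra right node, with vector zero.

Perfect matchings describe precisely the arc-disjoint collections of $2r$ walks from the depot to $S$ and some closed walks, with the same vector sum. The closed walks can be discarded. Read each vector as the digits of an integer, in a polynomial base exceeding every possible coordinate sum. These integers are polynomially bounded because $p<\Lambda$. Now apply (T2) to each possible sum that meets the bounds. □

**Lemma 4.5.** *For a listed configuration, a randomized polynomial-time algorithm either finds a WDP inequality violated by $\bar z$, or concludes that $\hat z$ satisfies all WDP inequalities of that configuration. Its error probability can be made exponentially small.*

**Proof.** Put $\sigma=\frac12\sum_i(\bar z(A_i)-a_i)\ge0$. Let $Y$ be the set of admissible $y\in[0,2]^E$ with

$$\sigma+y\cdot\bar z+\tfrac{\theta}{2}\bigl(1+y(R)\bigr)\le1.\tag{7}$$

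Suppose that $\hat z$ violates (5) for an admissible $y^\circ$. By truncation we may assume $y^\circ\le1$. Since $\bar x(A_1)\ge2$ and $\bar x\ge\chi^R$,
$$\sigma+y^\circ\cdot\bar z+\theta\bigl(1+y^\circ(R)\bigr)<1.$$
Hence $Y$ contains the cube $y^\circ+[0,\rho]^E$, where $\rho=\theta/(2\bar x(E))$.

Apply (T3) to $Y$ with $v=\rho^{|E|}$. At a query $y$, check the box constraints and (7), and then call Lemma 4.4. A returned system gives the separating inequality $y\cdot w\ge1$. If $w=0$, no admissible vector exists and we stop. If no system is returned, accept $y$.

For an accepted $y$, inequality (7) and $\theta/2=2/\Lambda$ give
$$0\le\sigma+y\cdot\bar z<\beta(y)\le1.$$
Thus $y/\beta(y)$ is admissible and $\sigma+y\cdot\bar z/\beta(y)<1$, so its inequality is violated by $\bar z$. If no point is accepted, $Y$ has volume less than $\rho^{|E|}$, and $y^\circ$ does not exist. □

### 4.4. The complete algorithm

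**Proof of Theorem 4.1.** We have OPT $=0$ exactly when $c(R)=0$ and all required edges can be reached from the depot at zero cost. In that case return 0. Assume now that OPT $\ge1$.

Some optimal solution has at most $|R|$ routes, each deadheading any edge at most twice, because two out of three deadheading copies can be removed. Its vector satisfies $z\le2|R|$.

For an integer $\tau\ge1$, let $K_\tau$ be the set of $z\in[0,2|R|+1]^E$ that satisfy (1), all WDP inequalities, and $c\cdot x\le\tau+\theta$. The coefficients in (1) and (5) are nonnegative. So if OPT $\le\tau$, then $K_\tau$ contains a cube of side $\theta/(1+c(E))$.

Apply (T3) to $K_\tau$, with $v$ the volume of this cube. At a query $\bar z$, check the box and cost constraints, apply Lemma 4.3, and apply Lemma 4.5 to every listed configuration. Accept if no violation is found. If a point is accepted, then $\hat z$ satisfies (1) and all WDP inequalities, so
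$$\mathrm{LB}\le(1+\theta)(\tau+\theta)\le(1+\theta)^2\tau.$$
If no point is accepted, then OPT $>\tau$, and we say that the run fails.

The run for $\tau=(2|R|+1)c(E)$ accepts. Regard $\tau=0$ as failed. Bisection, keeping one failed and one accepting endpoint, finds an integer $L$ whose run accepts while that of $L-1$ fails. Then $L\le\mathrm{OPT}$ and
$$L\ge(1+\theta)^{-2}\,\mathrm{LB}\ge(1-\varepsilon)\,\mathrm{LB}.$$
There are polynomially many calls to (T2), so repetition gives the stated error probability. □

## 5. Comparison with known bounds

For $q\ge1$, let $\mathrm{SP}_q$ be the following relaxation. It has a weight $\lambda\ge0$ on each route that respects the capacity and services no edge twice. The weights are subject to four conditions.

- (a) The routes servicing any given required edge have total weight 1.
- (b) The weighted sum $z$ of the deadheading vectors satisfies (1) and all DP inequalities.
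- (c) For every $X\subseteq R$, the routes servicing some edge of $X$ have total weight at least $\lceil d(X)/C\rceil$.
- (d) For $Q\subseteq R$ with $|Q|\le q$ and $\emptyset\ne T\subseteq Q$, let $\lambda_Q(T)$ be the weight of the routes whose serviced edges meet $Q$ exactly in $T$. Then $\lambda_Q$ is a convex combination of incidence vectors of partitions of $Q$.

Condition (c) gives the strengthened capacity constraints of [19]. Condition (d) implies all subset-row [20] and other rank-1 cuts derived from at most $q$ of the equations (a).

**Theorem 5.1.** *In $I(m,b,C)$ the service cost is $6m-2b$, and the least deadheading cost is $2(m-b)$. The single WDP inequality (4) gives this value. If $4^b\ge16m$, then for every $q$ there is a $C$ for which $\mathrm{SP}_q$ has a solution of deadheading cost at most $2m/(b+1)+1$.*

**Proof.** Multiplying (4) by $m-b$ gives $c\cdot z\ge2(m-b)$. To attain this value, choose any $m-b$ stages and one edge in each. One vehicle deadheads each chosen edge twice. It services two edges in every other stage and all edges at $u$, for a load of $C$. A second vehicle services the remaining two or four edges of each stage without deadheading.

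*A sufficient condition for (b).* All cuts are even, and $|R|\le2C$. Every cut other than $\delta(\{u\})$ has at least four edges, while $k(\{u\})=1$. Hence $\alpha\equiv0$, and each DP inequality reads $g\cdot z\ge2$ with $g$ nonnegative and integral.

The solutions just described satisfy this inequality. So fewer than $m-b$ stages contain an edge with $g_e=0$, and at least $b+1$ stages have $g_e\ge1$ on all four edges. Therefore (b) holds whenever the $z$-value of every stage is at least $2/(b+1)$.

*Conditions (a) and (d).* Let $N$ be a large multiple of $q$, and let $C=2+2b+2N(m-b)\ge8m$. Divide the loops into $N$ blocks of size $2(m-b)$. For $1\le t\le N$, form a random feasible solution with three routes.

1. Route 1 services two uniformly chosen edges of each stage, independently across stages.
2. Route 2 services the other stage edges, both edges $v_mu$, and all loops outside a uniformly chosen set of $t$ blocks. Its load is $C-2(t-1)(m-b)$.
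3. Route 3 deadheads to $u$, services these $t$ blocks, and deadheads back.

Only route 3 deadheads, at cost at most $4m$. Let $\Omega_t$ be the expected vector of route weights, and let $\mu_t$ be the part due to route 3.

Fix $Q$ and $T$ as in (d), and suppose that $Q$ meets $j\le q$ blocks. If $T$ is the intersection of $Q$ with a union of $i\ge1$ of these blocks, then, in falling factorial notation,
$$(\mu_t)_Q(T)=\frac{(t)_i\,(N-t)_{j-i}}{(N)_j}.$$
Otherwise this value is zero. In both cases it is a polynomial in $t$ of degree at most $q$ that vanishes at 0. Interpolation at the points $t_h=hN/q$, $0\le h\le q$, gives

$$(\mu_1)_Q(T)=\sum_{h=1}^q\ell_h\,(\mu_{t_h})_Q(T).\tag{8}$$

Here $\ell_h$ is the value at $q/N$ of the $h$th Lagrange polynomial for the nodes $0,\dots,q$. It does not depend on $Q$ or $T$, and for $h\ge1$ it tends to 0 as $N\to\infty$. Choose $N$ so that $\nu=\sum_{h=1}^q|\ell_h|\le1/(16m)$.

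The vector $(1-\nu)\Omega_1+\sum_{h=1}^q|\ell_h|\Omega_{t_h}$ is an average of feasible solutions, so it satisfies (a) and (d). Replace its term $(1-\nu)\mu_1$ by $(1-\nu)\sum_{h=1}^q\ell_h\mu_{t_h}$. The weights remain nonnegative, and (8) shows that (a) and (d) still hold. The third routes now have total weight at most $2\nu$, so the deadheading cost is at most $1/2$.

*Condition (c).* For $|X|\le C$, this follows from (a). If $|X|>C$, the required weight is 2, and $X$ contains at least $2b+1$ stage edges. Route 1 misses $i$ given edges of a stage with probability at most $2^{-i}$, and so does route 2. Hence the routes servicing an edge of $X$ have weight at least $2-\kappa$, where $\kappa=4^{-b}$.

Take a feasible solution with one route for all stage edges and two routes sharing the edges at $u$ equally, at deadheading cost at most $8m$. Each load is at most $C/2$, so all three routes service an edge of $X$. Mix in this solution with weight $\kappa$. Since $(1-\kappa)(2-\kappa)+3\kappa\ge2$, condition (c) now holds. Conditions (a) and (d) are preserved, and the deadheading cost is at most $1/2+8m\kappa\le1$.

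Finally, the first routes of all these solutions have total weight 1, and each visits every $v_j$. To a fraction $1/(b+1)$ of them, add two deadheadings in every stage. This ensures (b), leaves the services unchanged, and costs $2m/(b+1)$. □

**Example 2.** Let $m\ge8$ be even and $b=m/2$. The graph has $m+2$ nodes, the least deadheading cost is $m$, and $\mathrm{SP}_q$ bounds that cost by less than 5. With $b=\lceil\sqrt m\,\rceil$ and $m$ large, the ratio of LB to the total-cost bound of $\mathrm{SP}_q$ is at least
$$\frac{8m-4b}{6m-2b+2m/(b+1)+1},$$
which tends to $4/3$. Both comparisons apply a fortiori to the relaxation of [2]. □

## 6. Limits of the aggregated variables

One might hope that further inequalities would remove every infeasible integer vector $z$ for which $H(z)$ has even degrees. This is impossible, even if the vehicles are allowed almost twice their capacity.

**Theorem 6.1.** *For every integer $C\ge9$ there are an instance with capacity $C$ and demands in $\{0,1\}$, and a vector $z^*\in\{0,1\}^E$, such that:*

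*(i) $H(z^*)$ is connected and has even degrees;*

*(ii) $z^*$ lies in the convex hull of $F$;*

*(iii) every set of routes that services $R$ with deadheading vector $z\le z^*$ has a route of load at least $2C-8$.*

The construction starts from the classical example of two commodities that can be routed fractionally but not integrally. We balance its degrees with further paths, as is done for Eulerian disjoint paths problems [21].

**Proof.** *Crossings.* A crossing is an acyclic digraph with nodes $a,a',b,b'$ and four disjoint *central* arcs $e_{ij}$, $i,j\in\{1,2\}$. Twelve *connecting* arcs complete the four paths
$$a\to e_{i1}\to e_{i2}\to a'\quad(i=1,2),\qquad b\to e_{1j}\to e_{2j}\to b'\quad(j=1,2).$$
Every directed $a$–$a'$ path contains both $e_{i1}$ and $e_{i2}$ for some $i$. Every directed $b$–$b'$ path contains both $e_{1j}$ and $e_{2j}$ for some $j$. Two such paths therefore share an arc.

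Add a *main input* arc at each of $a,b$, and a *main output* arc at each of $a',b'$. Add six *side inputs*, at $a$, $b$ and the heads of the central arcs. Add six *side outputs*, at $a'$, $b'$ and the tails of the central arcs. Every node of the crossing now has indegree and outdegree 2.

*The instance.* Let $n_0=1$ and $n_{h+1}=7n_h^2$. We define networks $W_h$ with $n_h$ input arcs, all sharing the depot and a sink $s$. The input of $W_0$ ends at $s$. To build $W_{h+1}$, put $n=n_h$ and take $n$ rows of $n$ crossings, connected as follows.

- In each row, the main input at the first $a$ is a new arc from the depot. The main output at each $a'$ is the main input at the next $a$.
- The last $a'$-output of each row is continued by a required arc. These $n$ required arcs are the inputs of a copy of $W_h$.
- For each row, its $n$ main outputs at the nodes $b'$ are the inputs of a further copy of $W_h$.
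- Each crossing receives seven inputs of $W_{h+1}$. One is its main input at $b$. Each of the other six is continued by a required arc, which is one of its side inputs.
- All side outputs end at $s$.

Take $W_{C-4}$ and let its inputs start at the depot. Arcs not declared required are non-required. If necessary, add an arc from the depot to $s$, so that an even number $2K$ of arcs leave the depot. The digraph is acyclic, and it is balanced except at the depot and $s$.

Forget the directions, and attach at $s$ a total of $K$ otherwise disjoint cycles, each with $C-4$ required edges. This is the graph $G$. Required edges have demand 1. Put $z^*=\chi^{E\setminus R}$. Then $H(z^*)=G$, which proves (i).

*Proof of (ii).* In each crossing, send each main input to the corresponding main output along one of its two displayed paths, chosen uniformly. Send each side input along one of the two connecting arcs leaving its node, chosen uniformly, and then along the side output at the node reached. These rules give $2K$ paths from the depot to $s$.

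Each central arc, connecting arc and side output is used once in expectation. Every other arc is used exactly once. A path has at most two required arcs: one at the end of a row in which it started, and one side input, after which it goes to $s$. Pair the paths and give each pair one cycle. This is a feasible solution, and its expected deadheading vector is $z^*$.

*Proof of (iii).* Suppose that all loads are less than $2C-8$. Since $z\le z^*$, no edge is traversed twice. So each attached cycle is serviced by a single route, and no route services two of them. Thus $K$ routes visit $s$, and they contain $2K$ edge-disjoint trails from the depot to $s$ that avoid the cycles.

Order the digraph topologically, with the depot first and $s$ last. Exactly $2K$ arcs leave each proper initial segment, and none enters it. Each trail therefore crosses each of these cuts exactly once. Since every arc lies in such a cut, the trails are directed paths and cover all arcs.

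We claim the following for every copy of $W_h$. If each path entering it through an input has used at least $\ell$ required arcs, that input included, then some path has at least $\ell+h$ required arcs. This is clear for $h=0$. For $W_{h+1}$ there are two cases.

First, suppose that in some row the path starting with the row's depot arc uses the last main $a'$-output. It then runs from $a$ to $a'$ in every crossing of the row, so no other path runs from $b$ to $b'$ there. Each main $b'$-output of the row is therefore used by a path that entered through a side input. Such a path has used at least $\ell+1$ required arcs.

Otherwise, the last main $a'$-output of every row is used by a path that entered through an input of $W_{h+1}$. That path takes one more required arc next.

In either case, some copy of $W_h$ satisfies the hypothesis with $\ell+1$, and the claim follows by induction.

With $\ell=0$, we obtain a path having at least $C-4$ required arcs. Its route services these arcs, since $z$ vanishes on $R$, and it also services a cycle. Its load is at least $2C-8$, a contradiction. □

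Since $2C-8>C$, the vector $z^*$ is infeasible, yet it satisfies every valid linear inequality. Consequently, linear constraints on $z$, together with integrality and parity conditions, cannot describe $F$ in general. Additional continuous variables do not help, because the projection of a convex set is convex. This answers the question of [2].

## 7. Concluding remarks

The WDP inequalities contain DP1–DP3 and their lowered forms. Theorem 3.2 can be applied in an existing cutting plane code, since it needs only the dual solution of a flow problem that the code already solves.

Theorem 4.1 is a complexity result: its exponent grows with $1/\varepsilon$, and it gives no relative guarantee for the deadheading cost alone. Randomness enters only through exact matching in bipartite graphs. The deterministic algorithm announced by Du [22] would remove it, but we do not rely on that preprint.

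We do not know whether the overload in Theorem 6.1 can be forced beyond a factor of 2. The effect of the new inequalities on benchmark instances also remains to be measured.
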